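\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bdelta}{\pmb{\delta}}
\newcommand{\blambda}{\pmb{\lambda}}
\newcommand{\nadm}{n_{\mathrm{adm}}}
\newcommand{\nni}{n_{\mathrm{ni}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}[thm]{Remark}

\begin{document}
\begin{center}
\textbf{The price of prioritizing outcomes in dynamic treatment regimes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When clinicians can rank several outcomes but cannot weight them, a treatment
regime should at least be admissible: no other regime should improve one mean
outcome by more than a clinical margin $\delta$ while doing as well on all
outcomes ranked above it. We determine how large a sequentially randomized
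trial must be, in the worst case, to deliver such a regime. We allow randomized
regimes and consider $p$ bounded outcomes, small $\delta$, a fixed design, and
discrete covariates with sufficiently many levels. For fixed $p$ and a fixed
number of levels, the minimax sample size is of order $\delta^{-2p}$. If the
estimate need only be noninferior to some admissible regime, within $\delta$ on
every outcome, the order is $\delta^{-2(p-2)}$ for $p\ge3$. In this sense three
priorities cost no more than one outcome, and each further priority costs a
factor $\delta^{-2}$. This growth eventually stops. For arbitrary covariates
and any number of outcomes, we construct a composite of $O(1/\delta)$ outcomes,
depending on the underlying law, whose near-optimal regimes are all admissible.
Up to a factor $\log(2p)$ and a power of the number of covariate levels, the
minimax sample size for admissibility is
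$\max_{1\le q\le p}\{\Theta(1)/(q\delta)\}^{2q}$, which levels off at
$\exp\{\Theta(1/\delta)\}$.
\end{abstract}

\section{Introduction}
Investigators can often say which of several outcomes matters most without
being able to say by how much. In the HIV prevention trial analyzed by
\citet{duke}, risky sexual behavior ranked above testing, and testing ranked
above self-efficacy. Those authors turned such a ranking, together with a
clinical margin for each outcome, into a definition of an optimal treatment
regime. They also derived large sample inference for the value of a fitted
regime and looked for a composite outcome that approximately reproduces it.
Their work raises two basic questions. How many patients are needed before a
fitted regime actually respects the ranking? And how simple can a composite
outcome that enforces the ranking be?

One way to use a ranking is to screen regimes one outcome at a time, keeping
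those within a margin of the best \citep{waltz,wray}. The definition of
\citet{duke} is of this type. Every such definition produces a regime that we
call \emph{admissible}: no competitor gains more than the margin on some outcome
while doing at least as well on all more important ones. A lower bound for
admissibility therefore applies to all of these definitions at once. For
objectives sorted by size, this criterion is the tradeoff approximation of
\citet{henzinger}. They showed that a strengthened version is robust to noise
but need not have a solution. \citet{hartman} showed how to compute such
approximations from approximate solvers that return feasible solutions.

Another approach is to maximize a composite with rapidly decreasing weights,
a classical device in mathematical programming \citep{sherali}. The weights
span a range that is exponential in the number of outcomes, so the composite
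must be estimated very accurately. This does not tell us whether such accuracy
is needed by the problem or only by the method.

Existing statistical results leave that question open. Exact lexicographic
optima are unstable from the third objective on \citep{diana,abernethy}.
\citet{diana} obtain generalization bounds for a criterion whose slack may vary
from one candidate solution to another, and which does not enforce
admissibility. Guarantees for lexicographic bandits are typically expressed
through gaps between arms or a known bound on the trade-offs between objectives
\citep{huyuk,xue}; the upper bounds of \citet{xue} contain powers of that bound.
The sample size procedures of \citet{rose} concern a scalar outcome. We know of
no earlier minimax result for admissible regimes.

We give upper and lower bounds for bounded outcomes and randomized regimes.
With discrete covariates having enough levels, and a fixed number $p$ of
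outcomes with small margins $\delta_1,\ldots,\delta_p$, the minimax sample size
is of order $(\delta_1\cdots\delta_p)^{-2}$. One might hope to avoid this cost
by accepting any regime that is clinically noninferior to an admissible one.
For $p\ge3$ this removes exactly the last two factors, even if the
noninferiority margin is as large as one sixth of the outcome range.

Our main structural result shows that the product formula fails for long
rankings. For a given design and common margin $\delta$, a composite of
$O(1/\delta)$ outcomes enforces the entire ranking, and its weights are bounded
independently of $p$. This composite has to be learned from the data. It leads
to sample size bounds valid for all $p$, which pass from $\delta^{-2p}$ to
$\exp\{\Theta(1/\delta)\}$. The bounds match up to a design-dependent constant
multiplying $\delta$, a factor $\log(2p)$, and a power of the number of
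covariate levels.

Section~\ref{sec:setup} defines the criteria and states the composite outcome
theorem. Section~\ref{sec:est} gives the estimators, and Section~\ref{sec:size}
gives the minimax results. Section~\ref{sec:ex} works through a small example.
All proofs are in the Supplemental Materials, which follow the discussion.

\section{Setup and notation}\label{sec:setup}
A $K$-stage sequential multiple assignment randomized trial yields $n$
independent copies of $(X^1,A^1,\ldots,X^K,A^K,\bY)$. The covariates $X^k$ take
values in Euclidean spaces, and at most $m\ge2$ treatments are feasible at each
stage. The outcomes $\bY=(Y_1,\ldots,Y_p)\in[0,1]^p$ are listed in decreasing
order of importance, with larger values preferred. Write
$H^k=(X^1,A^1,\ldots,X^k)$.

A regime selects each $A^k$ from $H^k$, possibly with external randomization.
Let $\Pi$ be the set of all regimes and let $\bV(\pi)=\E^\pi\bY$ be the vector
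of mean outcomes under $\pi$. We assume consistency, sequential ignorability
and positivity throughout, so that $\bV$ is given by the g-formula. Mixtures of
regimes are regimes, so $\bV(\Pi)$ is convex.

Fix margins $\bdelta\in(0,1]^p$ and a tolerance $\eta\ge0$. We say that $\pi'$
\emph{overrules} $\pi$ at outcome $\ell$ if
\[
V_\ell(\pi')>V_\ell(\pi)+\delta_\ell
\quad\mbox{and}\quad
V_k(\pi')\ge V_k(\pi)-\eta\ \mbox{ for all }k<\ell .
\]
A regime that is never overruled is \emph{$(\bdelta,\eta)$-admissible}. The
weakest requirement is $\eta=0$, in which case we say
\emph{$\bdelta$-admissible}. A regime $\pi$ is \emph{$\varepsilon$-noninferior}
if some $\bdelta$-admissible $\pi^\circ$ satisfies
$V_\ell(\pi)\ge V_\ell(\pi^\circ)-\varepsilon$ for all $\ell$. We write $\delta$
for $\bdelta$ when the margins are equal. The following result explains why
admissibility does not depend on a particular definition of optimality.

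\begin{lem}\label{lem:screen}
A regime is $\bdelta$-admissible if and only if it belongs to $\Pi_p$ for some
sequence $\Pi_0=\Pi$,
$\Pi_\ell=\{\pi\in\Pi_{\ell-1}:V_\ell(\pi)\ge a_\ell\}$, whose thresholds
satisfy $a_\ell\ge\sup_{\Pi_{\ell-1}}V_\ell-\delta_\ell$.
\end{lem}

With absolute differences as dissimilarities, \citet{duke} take
$a_\ell=\sup_\Pi V_\ell-\delta_\ell$ for as long as this leaves a nonempty set,
and then maximize the next outcome exactly. Their rule, applied to $\Pi$ with
remaining ties broken by priority, is therefore admissible. They condition on
the baseline history; Remark~\ref{rem:scope} covers that version.

\subsection{A sparse composite outcome}
For $x\ge1$ define
\[
\Gamma_p(x)\triangleq\max_{q\in\{1,\ldots,p\}}(x/q)^q .
\]
Then $\Gamma_p(x)=(x/p)^p$ when $p\le x/e$, and
$e^{\lfloor x/e\rfloor}\le\Gamma_p(x)\le e^{x/e}$ when $p\ge x/e$. Let
$B=K\lceil\log_2m\rceil$ and $C_B=320\cdot50^B$. The next theorem places no
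restriction on the distribution of the covariates or on the number of outcomes.

\begin{thm}\label{thm:comp}
Let $\delta\in(0,1]$.
\begin{itemize}
\item[(a)] For every law there is $\blambda\in[0,\infty)^p$, with at most
$C_B/\delta$ nonzero entries and
$\|\blambda\|_1\le(\delta/2)\Gamma_p(C_B/\delta)$, such that every regime $\pi$
with
\begin{equation}\label{eq:near}
\blambda^\T\bV(\pi)\ge\max_{\pi'\in\Pi}\blambda^\T\bV(\pi')-\delta/2
\end{equation}
is $(\delta,\eta)$-admissible for $\eta=1/\Gamma_p(C_B/\delta)$.
\item[(b)] If $p\ge2$, $\delta\le1/32$ and
$\eta\ge1/\Gamma_p\{1/(8\delta)\}$, there is a law with one stage and two
treatments under which no regime is $(\delta,\eta)$-admissible.
\end{itemize}
\end{thm}

\begin{rmrk}
By (b), no regime can guarantee a tolerance better than that in (a), apart from
the constant inside $\Gamma_p$. The sparsity also has the right order in
$\delta$. Take $q\le p$ with $q<1/\delta$, let $X$ be uniform on
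$\{1,\ldots,q\}$, and put $Y_j=A1_{X=j}$ for a binary treatment $A$. If
$\lambda_j=0$ for some $j\le q$, then some maximizer of the composite is
overruled at outcome $j$.

The weights must depend on the law. Suppose that $\delta<1$ and that, for one
fixed $\blambda\ge0$, (\ref{eq:near}) implies admissibility under every law.
Two treatments that differ by just over $\delta$ on outcome $\ell$, and by one
in the opposite direction on outcome $\ell+1$, show that
$\lambda_\ell\ge\lambda_{\ell+1}/\delta$. Similarly $\lambda_p\ge1/2$. Thus
$\|\blambda\|_1\ge\delta^{1-p}/2$, which is unbounded in $p$.
\end{rmrk}

\section{Estimation}\label{sec:est}
Let $\widehat\bV$ be an estimator of $\bV$ such that $\widehat\bV(\Pi)$ is a
compact convex subset of $[0,1]^p$, and let
\[
\mathcal E\triangleq\sup_{\pi\in\Pi}\|\widehat\bV(\pi)-\bV(\pi)\|_\infty .
\]
The results of this section are deterministic statements about $\mathcal E$.

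\subsection{A fixed composite}
For a short ranking, classical decreasing weights suffice. Set
$\lambda_\ell=\delta_\ell^{-1}\prod_{j>\ell}(1+1/\delta_j)$.

\begin{lem}\label{lem:fixed}
If $\mathcal E\le\frac12\prod_{\ell=1}^p\delta_\ell/(1+\delta_\ell)$, every
maximizer of $\blambda^\T\widehat\bV$ is $\bdelta$-admissible.
\end{lem}

\subsection{A learned composite}\label{sec:alg}
The weights in Theorem~\ref{thm:comp} are constructed as follows. Code each
treatment by $\lceil\log_2m\rceil$ bits, chosen one after another, so that bit
strings map onto the feasible treatments. This leaves $\bV(\Pi)$ unchanged and
gives a problem with $B$ binary stages. We keep the notation $H^k,A^k$ for these
stages.

For a composite $U=\blambda^\T\bY$, let $Q_U^k$ be the optimal $Q$-functions,
$c_U^k(h)=Q_U^k(h,1)-Q_U^k(h,0)$ their contrasts, and $\pi_U^k=1_{c_U^k>0}$ the
resulting optimal regime. Let $R_U(\pi)=\E^{\pi_U}U-\E^\pi U$ denote regret.
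With $\E_0$ denoting expectation when every bit is a fair coin, define
\[
\Phi(U)\triangleq\sum_{k=1}^B50^{k-1}\,\E_0\min\{|c_U^k(H^k)|,5\}.
\]
Thus $\Phi$ measures how much of the decision problem $U$ has already settled.
Start from $U=0$, and for $\ell=1,\ldots,p$ do the following.
\begin{enumerate}
\item Compute $w=\sup\{|V_\ell(\pi)-V_\ell(\pi_U)|:R_U(\pi)\le\delta\}$.
\item If $w\le\delta/2$, skip outcome $\ell$. Otherwise replace $U$ by
$MU+Y_\ell$, where $M\in\{16w/\delta,48w/\delta\}$ gives the larger value of
$\Phi(MU+Y_\ell)$.
\end{enumerate}

\begin{lem}\label{lem:learned}
Suppose $\widehat\bV$ is the value function of a fitted law. Run this
construction under the fitted law with margin $\delta/2$, obtaining
$\widehat\blambda$. If $\mathcal E\le1/\{2\Gamma_p(2C_B/\delta)\}$, every
maximizer of $\widehat\blambda^\T\widehat\bV$ is $\delta$-admissible.
\end{lem}

\subsection{A noninferior regime}
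Let $p\ge3$, $q=p-2$ and $\zeta=2^{-(q+4)}\delta_1\cdots\delta_q$. For
$k=1,\ldots,q$ define recursively
\[
\widehat v_k=\max\{\widehat V_k(\pi):\widehat V_j(\pi)\ge\widehat a_j
\mbox{ for }j<k\},\qquad \widehat a_k=\widehat v_k-\delta_k/2 .
\]
Let $\rho(y)=\min_{k\le q}(y_k-\widehat a_k)$ and
$\widehat F=\max[\widehat V_{p-1}(\pi):\rho\{\widehat\bV(\pi)\}\ge2\zeta]$. Our
estimator is
\[
\widehat\pi\in\arg\max\left[\widehat V_p(\pi):\rho\{\widehat\bV(\pi)\}\ge0,\
\widehat V_{p-1}(\pi)\ge\widehat F-2\zeta\right].
\]
With discrete covariates this requires $p$ linear programs.

\begin{lem}\label{lem:ni}
If $\bV(\Pi)$ is closed and $\mathcal E\le\zeta$, then $\widehat\pi$ is
$\varepsilon$-noninferior for $\varepsilon=\max_{k\le p-2}\delta_k$.
\end{lem}

\section{Sample size for an estimated regime}\label{sec:size}
We consider the class of all laws satisfying the following assumptions.
\begin{itemize}
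\item[(A1)] \emph{Bounded outcomes.} $\bY\in[0,1]^p$.
\item[(A2)] \emph{Uniform randomization.} Each stage offers $m\ge2$ treatments,
which are assigned with equal probability.
\item[(A3)] \emph{Discrete covariates.} Each $X^k$ takes values in a known set
of size $S$.
\end{itemize}
Assumption (A3) separates the cost of prioritization from the cost of
nonparametric regression; Theorem~\ref{thm:holder} replaces it by smoothness.
Let $\nadm$ be the least $n\ge1$ for which some estimator returns a
$\bdelta$-admissible regime with probability at least $0.9$ under every law in
the class. Define $\nni(\varepsilon)$ in the same way for
$\varepsilon$-noninferiority. Clearly $\nni(\varepsilon)\le\nadm$.

\begin{thm}\label{thm:fixed}
Assume (A1)--(A3), $S\ge p+1$ and $\max_\ell\delta_\ell\le1/(2p)$. Then
\[
\nadm\asymp(\delta_1\cdots\delta_p)^{-2}.
\]
If also $p\ge3$ and $\max_\ell\delta_\ell\le\varepsilon\le1/6$, then
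\[
\nni(\varepsilon)\asymp(\delta_1\cdots\delta_{p-2})^{-2}.
\]
The implied constants depend only on $K,m,S$ and $p$.
\end{thm}

The second statement shows that the cost does not come from demanding exact
comparisons between mean outcomes. Below that order of sample size, every
estimator, under some law and with probability above $0.1$, returns a regime
that trails \emph{each} admissible regime by more than $1/6$ on some outcome.
The next result allows the ranking to have any length.

\begin{thm}\label{thm:all}
Assume (A1)--(A3), a common margin $\delta\le1/64$, and
$S\ge1+\min(p,1/\delta)$. There is $C$ depending only on $K$ and $m$ such that
\[
\Gamma_p\{1/(32\delta)\}^2\le\nadm\le C\,S^K\log(2p)\,\Gamma_p(C/\delta)^2 .
\]
If $p\ge3$ and $0\le\varepsilon\le1/6$, then
$\nni(\varepsilon)\ge\Gamma_{p-2}\{1/(32\delta)\}^2$.
\end{thm}

For example, fix $K$ and $m$, and let $S=\lceil1/\delta\rceil+1$. Both sample
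sizes are then $\exp\{\Theta(1/\delta)\}$ over the whole range
$1/\delta\le p\le\exp\{\exp(1/\delta)\}$.

The constant $C$ that we obtain is exponential in $B$. A different argument
shows that, for fixed $\delta$, the true exponent grows only linearly in
$K\log m$.

\begin{thm}\label{thm:design}
Assume (A1)--(A3), a common margin $\delta\le1/64$, $S\ge1+1/\delta$,
$p\ge3+(K\log_2m)/\delta$ and $0\le\varepsilon\le1/6$. For an absolute constant
$C$,
\[
m^{K/(5\delta)}\le\nni(\varepsilon)\le\nadm\le
S^K\log(2p)\,m^{CK\delta^{-2}\log(1/\delta)} .
\]
\end{thm}

With continuous covariates, the exponents due to prioritization and to
dimension multiply.

\begin{thm}\label{thm:holder}
Assume (A1) and (A2) with $K=1$ and $m=2$. In place of (A3), let $X^1$ be
uniform on $[0,1]^d$, and let each $x\mapsto\E(Y_\ell\mid X^1=x,A^1=a)$ have
H\"older norm of order $\beta>0$ at most $L$, where $L\ge1$. If
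$\max_\ell\delta_\ell$ is sufficiently small, then
$\nadm\asymp(\delta_1\cdots\delta_p)^{-(2+d/\beta)}$. The smallness condition
and the constants depend only on $p,d,\beta$ and $L$.
\end{thm}

\begin{rmrk}\label{rem:scope}
The lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:all} extend in three
ways. First, their proof allows any adaptive assignment of treatments. Second,
if $K\ge2$, the construction can be placed at stage two with $X^1$ constant, so
the bounds also hold for criteria based on the conditional values
$\bV(h^1,\pi)$ of \citet{duke}. The upper bounds apply to those criteria
separately within each baseline stratum. Third, competing regimes randomize
only to treat a given fraction of a stratum. If an uninformative continuous
covariate is also recorded, they can be taken to be deterministic.
\end{rmrk}

\section{A worked example}\label{sec:ex}
We use three outcomes and $\delta=0.05$, as in the case study of \citet{duke}.
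The law is artificial and says nothing about their data. There are three binary
decisions and no covariates. For an unknown $\sigma\in\{0,1\}$, let $Y_1$ be
Bernoulli with mean $0.5-0.05A^1+0.0003\cdot1_{A^3=\sigma}$, and let
\[
Y_2=0.95A^1+0.05(1-A^2),\qquad Y_3=A^2 .
\]
The regime $(0,0,1-\sigma)$ has value $(0.5,0.05,0)$. A competitor can choose
$A^3=\sigma$ and spend its gain of $0.0003$ by giving $A^1=1$ to $0.6\%$ of
patients. It can spend the resulting gain on $Y_2$ by giving $A^2=1$ to
$11.4\%$ of patients. Its value is $(0.5,0.05,0.114)$. A negligible error on the
first outcome has become an avoidable loss of more than twice the margin on the
third.

By Lemma~\ref{lem:amp} below, every admissible regime chooses $A^3\ne\sigma$
with probability at most $0.05^3/(0.95\times0.0003)<0.44$, and so reveals
$\sigma$. Each patient contributes Kullback--Leibler divergence at most
$0.0003^2/0.2475$. By Pinsker's inequality, success with probability $0.9$ under
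both laws requires more than $3.5$ million patients.

Noninferiority is easy here, because $(0,0,1-\sigma)$ is within $0.0003$ of the
admissible regime $(0,0,\sigma)$. Now append the outcomes $Y_4=A^3$ and
$Y_5=1-A^3$. A $0.05$-noninferior regime must then choose $A^3\ne\sigma$ with
probability below $0.49$, and the same lower bound applies. This is the source
of the two missing factors in Theorem~\ref{thm:fixed}.

\section{Discussion}
Ranking outcomes avoids the elicitation of weights, but it has a statistical
price. In the models studied here, a composite computed from the margins attains
the minimax order for admissibility when $p$ is fixed. For long rankings, a
learned sparse composite prevents the price from growing exponentially in $p$.
Noninferiority can be guaranteed at the scalar order $\delta^{-2}$ for three
priorities and not for four.

These are worst-case statements. The hard laws contain subgroups in which
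treatment has no effect on the leading outcomes and trades one later outcome
steeply against the next. A particular trial may be far easier, and our
constants are not intended for trial planning. We have not determined the
constant inside $\Gamma_p$ or the exact dependence on $S$ and $\log p$. When $K$
and $1/\delta$ grow together, the gap between $\delta^{-1}$ and
$\delta^{-2}\log(1/\delta)$ in Theorem~\ref{thm:design} also remains open.

\appendix
\section{Supplemental Materials}

\subsection{Proof of Lemma~\ref{lem:screen}}
Let $\pi\in\Pi_p$. If $V_k(\pi')\ge V_k(\pi)$ for $k<\ell$, then
$\pi'\in\Pi_{\ell-1}$, so
$V_\ell(\pi')\le a_\ell+\delta_\ell\le V_\ell(\pi)+\delta_\ell$. Conversely, for
an admissible $\pi$ take $a_\ell=V_\ell(\pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}(a)}
We analyze the construction of Section~\ref{sec:alg}. Steps 1 and 2 concern one
update $U'=MU+Y_\ell$. Thus $w>\delta/2$ and $M\in\{M_0,3M_0\}$, where
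$M_0=16w/\delta>8$.

\medskip\noindent\emph{Step 1: near-optimal sets are nested.}
Suppose $R=R_U(\pi)>\delta/2$. Mixing $\pi$ with $\pi_U$, with weight
$\min(1,\delta/R)$ on $\pi$, gives a regime with regret at most $\delta$. Hence
$|V_\ell(\pi)-V_\ell(\pi_U)|\le w\max(1,R/\delta)\le2wR/\delta$, and
\[
R_{U'}(\pi)\ge\E^{\pi_U}U'-\E^\pi U'\ge(M-2w/\delta)R>\delta/2 .
\]
Therefore $R_{U'}(\pi)\le\delta/2$ implies $R_U(\pi)\le\delta/2$.

\medskip\noindent\emph{Step 2: the update increases $\Phi$ by at least $w/48$.}
Let $G^k(h,a)$ be the mean of $Y_\ell$ given $(H^k,A^k)=(h,a)$ when $\pi_U$ is
followed afterwards. Put $b^k(h)=G^k(h,1)-G^k(h,0)\in[-1,1]$. The usual
telescoping identities \citep{kakade,murphy} give
\begin{align}
R_U(\pi)&=\E^\pi\sum_{k=1}^B|c_U^k(H^k)|\,1_{A^k\ne\pi_U^k(H^k)},\label{eq:t1}\\
V_\ell(\pi)-V_\ell(\pi_U)&=\E^\pi\sum_{k=1}^B\{A^k-\pi_U^k(H^k)\}\,b^k(H^k).
\label{eq:t2}
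\end{align}
The same identities hold conditionally on $(H^k,A^k)$, with sums over later
stages. Define
\[
t=\frac{w}{2\delta}>\frac14,\qquad g^k=(|b^k|-t|c_U^k|)_+,\qquad
\alpha_k=2^{k-1}\E_0\,g^k(H^k).
\]
Under any regime, the law of $H^k$ is at most $2^{k-1}$ times its law under fair
coins. So (\ref{eq:t1}) and (\ref{eq:t2}) give
$|V_\ell(\pi)-V_\ell(\pi_U)|\le tR_U(\pi)+\sum_k\alpha_k$. Taking the supremum
over $R_U(\pi)\le\delta$ yields
\begin{equation}\label{eq:alpha}
\sum_k\alpha_k\ge w/2 .
\end{equation}

Next write $Q_{U'}^k=MQ_U^k+G^k+\xi^k$. Following $\pi_U$ after stage $k$ shows
that $\xi^k\ge0$. Since $M\ge t$, the conditional forms of (\ref{eq:t1}) and
(\ref{eq:t2}) give
\[
\xi^k(h,a)\le\sup_\pi\E^\pi\Big\{\sum_{i>k}g^i(H^i)\,\Big|\,h,a\Big\}
\le\sum_{i>k}2^{i-k-1}\E_0\{g^i(H^i)\mid h,a\}.
\]
As $|c_{U'}^k-Mc_U^k-b^k|\le\xi^k(\cdot,0)+\xi^k(\cdot,1)$, it follows that
\begin{equation}\label{eq:rem}
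2^{k-1}\E_0|c_{U'}^k-Mc_U^k-b^k|\le\sum_{i>k}\alpha_i .
\end{equation}

Let $f(z)=\min(|z|,5)$. We claim that, for all real $c$ and $|b|\le1$,
\begin{equation}\label{eq:scalar}
\tfrac12\{f(M_0c+b)+f(3M_0c+b)\}\ge f(c)+\tfrac1{24}(|b|-t|c|)_+ .
\end{equation}
If $M_0|c|\ge6$, the left side equals $5$. The right side is at most $5$,
because its second term is at most $1/24$ and vanishes when $|c|\ge4$. If
$M_0|c|<6$, then $z_1=M_0c+b$ and $z_2=3M_0c+b$ have absolute value at most
$19$, so $f(z_i)\ge|z_i|/4$. The sum $|z_1|+|z_2|$ is at least
$|z_2-z_1|=2M_0|c|$ and at least $|z_1-z_2/3|=2|b|/3$. The left side of
(\ref{eq:scalar}) is therefore at least $(M_0|c|+|b|/3)/8\ge|c|+|b|/24$, which
proves the claim.

The function $f$ is 1-Lipschitz. By (\ref{eq:alpha})--(\ref{eq:scalar}), the
average of $\Phi(U')-\Phi(U)$ over the two values of $M$ is at least
\[
\sum_{k=1}^B25^{k-1}\Big(\frac{\alpha_k}{24}-\sum_{i>k}\alpha_i\Big)
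=\frac1{24}\sum_{k=1}^B\alpha_k\ge\frac w{48},
\]
where we used $\sum_{k<i}25^{k-1}=(25^{i-1}-1)/24$. The selected $M$ does at
least as well as the average.

\medskip\noindent\emph{Step 3: the size of the weights.}
Suppose there are $J\le p$ updates, with widths $w_1,\ldots,w_J$. Since
$0\le\Phi\le5(50^B-1)/49$, Step 2 gives $\sum_jw_j\le5(50^B-1)$. Each $w_j$
exceeds $\delta/2$, so $J\le C_B/\delta$.

If $J=0$, then $\blambda=0$. Otherwise the first update gives a weight vector of
$\ell_1$-norm one, and the $j$th multiplies the norm by at most
$M+1\le64w_j/\delta$. By the arithmetic--geometric mean inequality, the final
weights satisfy
\[
\frac{2\|\blambda\|_1}{\delta}\le\frac2\delta\prod_{j=2}^J\frac{64w_j}{\delta}
\le\left(\frac{2+64\sum_jw_j}{J\delta}\right)^J
\le\left(\frac{C_B}{J\delta}\right)^J\le\Gamma_p(C_B/\delta).
\]
In particular $\eta\|\blambda\|_1\le\delta/2$.

\medskip\noindent\emph{Step 4: admissibility.}
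Let $\pi$ satisfy (\ref{eq:near}). By Step 1, it has regret at most $\delta/2$
for every intermediate composite. Suppose $V_k(\pi')\ge V_k(\pi)-\eta$ for
$k<\ell$. Let $U$ be the composite just before outcome $\ell$ is processed, and
let $\Lambda\le\|\blambda\|_1$ be the sum of its weights. These weights are
nonnegative and involve only earlier outcomes, so
$\E^{\pi'}U\ge\E^\pi U-\eta\Lambda$.

If $\ell$ is skipped, both $\pi$ and $\pi'$ have $U$-regret at most $\delta$.
Hence $V_\ell(\pi')-V_\ell(\pi)\le2w\le\delta$. If $U'=MU+Y_\ell$, then
$M\Lambda\le\|\blambda\|_1$, and
\[
V_\ell(\pi')-V_\ell(\pi)=(\E^{\pi'}U'-\E^\pi U')-M(\E^{\pi'}U-\E^\pi U)
\le\delta/2+M\eta\Lambda\le\delta .
\]
In neither case does $\pi'$ overrule $\pi$. \qed

\subsection{Proofs for Section~\ref{sec:est}}
\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Telescoping gives $\lambda_\ell\delta_\ell=1+\sum_{j>\ell}\lambda_j$ and
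$1+\|\blambda\|_1=\prod_\ell(1+1/\delta_\ell)$. A maximizer $\widehat\pi$ has
true composite regret at most $2\mathcal E\|\blambda\|_1\le1$. A regime
overruling it at $\ell$ would improve the composite by more than
$\lambda_\ell\delta_\ell-\sum_{j>\ell}\lambda_j=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learned}]
We use a transfer argument of \citet{henzinger}. Suppose $\widehat\pi$ is
$(\delta/2,\eta)$-admissible for $\widehat\bV$, where
$2\mathcal E\le\eta\le\delta/2$. A competitor that is truly no worse on outcomes
$k<\ell$ has estimated values worse by at most $\eta$ on them. Its estimated
gain on outcome $\ell$ is then at most $\delta/2$, and its true gain is at most
$\delta/2+2\mathcal E\le\delta$. Theorem~\ref{thm:comp}(a) supplies this
property with $\eta=1/\Gamma_p(2C_B/\delta)\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ni}]
We first show that
\begin{equation}\label{eq:slack}
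\max_\pi\rho\{\widehat\bV(\pi)\}\ge8\zeta,
\end{equation}
which also shows that the estimator is well defined. Let $s_k=\delta_k/2$ and
\[
\theta=\Big\{\sum_{k=1}^q(s_k\cdots s_q)^{-1}\Big\}^{-1}
\ge\tfrac12s_1\cdots s_q=8\zeta .
\]
The sequence $T_0=0$, $T_k=(T_{k-1}+\theta)/s_k$ increases to $T_q=1$. Let
$y^j\in\widehat\bV(\Pi)$ solve the problem defining $\widehat v_j$, and put
$y=\sum_{j=1}^q(T_j-T_{j-1})y^j\in\widehat\bV(\Pi)$. The deficit
$\widehat v_k-y_k^j$ is at most $1$ for $j<k$, is zero for $j=k$, and is at most
$s_k$ for $j>k$. Thus
$y_k-\widehat a_k\ge s_k-T_{k-1}-s_k(1-T_k)=\theta$, proving (\ref{eq:slack}).

We next construct the regime against which $\widehat\pi$ is compared. Let
$F(t)=\max[V_{p-1}(\pi):\rho\{\bV(\pi)\}\ge t]$. The function $\rho$ is concave
and 1-Lipschitz in the supremum norm. By (\ref{eq:slack}), $F$ is finite and
concave on $(-\infty,7\zeta]$, hence continuous on $[\zeta,3\zeta]$. Moreover,
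$F(\zeta)\ge\widehat F-\zeta$ and $F(3\zeta)\le\widehat F+\zeta$. So some
$t\in[\zeta,3\zeta]$ has $|F(t)-\widehat F|\le\zeta$. Among the regimes that
solve the problem defining $F(t)$, let $\pi^\circ$ maximize $V_p$.

This regime is admissible. Suppose $V_k(\pi')\ge V_k(\pi^\circ)$ for $k<\ell$.
If $\ell\le q$, then $\widehat V_k(\pi')\ge\widehat a_k$ for $k<\ell$, and so
\[
V_\ell(\pi')\le\widehat v_\ell+\zeta=\widehat a_\ell+\zeta+\delta_\ell/2
\le V_\ell(\pi^\circ)+\delta_\ell/2 .
\]
If $\ell>q$, then $\rho\{\bV(\pi')\}\ge t$, and the choice of $\pi^\circ$ gives
$V_\ell(\pi')\le V_\ell(\pi^\circ)$.

Finally, $\rho\{\widehat\bV(\pi^\circ)\}\ge0$ and
$\widehat V_{p-1}(\pi^\circ)\ge\widehat F-2\zeta$, so $\pi^\circ$ is feasible in
the problem defining $\widehat\pi$. It follows that
$V_p(\widehat\pi)\ge V_p(\pi^\circ)-2\zeta$. Also
$V_{p-1}(\widehat\pi)\ge\widehat F-3\zeta\ge V_{p-1}(\pi^\circ)-4\zeta$. For
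$k\le q$ we have $V_k(\pi^\circ)\le\widehat v_k+\zeta$ and
$V_k(\widehat\pi)\ge\widehat v_k-\delta_k/2-\zeta$. Since
$\zeta\le\min_{k\le q}\delta_k/32$, every deficit is at most
$\max_{k\le q}\delta_k$.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:fixed}--\ref{thm:design}}
Under (A1)--(A3), fit each covariate transition by its empirical distribution
and each terminal mean by its sample mean. In empty cells use an arbitrary
distribution or an arbitrary point of $[0,1]^p$. Let $\widehat\bV$ be the value
function of this fitted law. Both $\bV(\Pi)$ and $\widehat\bV(\Pi)$ are
polytopes. The following is a version of the simulation lemma \citep{kearns}.

\begin{lem}\label{lem:plug}
If $n\ge200(K+1)^2m^{3K}S^K\log(2p)/\zeta^2$, then
$P(\mathcal E\le\zeta)\ge0.9$.
\end{lem}
\begin{proof}
Let $Z^k=(H^k,A^k)$, with $Z^0$ constant. For a value $z$ of $Z^k$, let $N_z$ be
its count and $P(z)$ its probability in the trial. Let $D_z$ be the total
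variation error of the fitted law of $X^{k+1}$ given $z$ if $k<K$, and the
supremum norm error of the fitted mean of $\bY$ if $k=K$. Any regime reaches $z$
with probability at most $m^KP(z)$. Replacing the true factors by fitted ones,
from last to first, therefore gives
\[
\mathcal E\le m^K\sum_{k=0}^K\sum_zP(z)D_z .
\]
For $k<K$, the Cauchy--Schwarz inequality gives
$\E(D_z\mid N_z)\le\{S/(N_z+1)\}^{1/2}$. For $k=K$, Hoeffding's maximal
inequality gives $\E(D_z\mid N_z)\le\{2\log(2p)/(N_z+1)\}^{1/2}$. Also
$\E(N_z+1)^{-1}\le1/\{nP(z)\}$ and $\sum_zP(z)^{1/2}\le(Sm)^{k/2}$. Hence
$\E\mathcal E\le(K+1)m^K\{2(Sm)^K\log(2p)/n\}^{1/2}$. Apply Markov's inequality.
\end{proof}

Combining this with Lemmas~\ref{lem:fixed} and~\ref{lem:ni} proves the upper
bounds in Theorem~\ref{thm:fixed}. Combining it with Lemma~\ref{lem:learned}
proves the upper bound in Theorem~\ref{thm:all}. For Theorem~\ref{thm:design} we
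count updates by relative entropy, as in analyses of boosting \citep{warmuth}.

\begin{lem}\label{lem:ent}
Under (A1)--(A3), there is a $(\delta,\eta)$-admissible regime with
\[
\eta=(\delta/4)(\delta^2/32)^{8K(\log m)/\delta^2}.
\]
\end{lem}
\begin{proof}
Identify each regime with the law of $(H^K,A^K)$ that it induces. These laws
form a compact convex set. Let $I(\pi)\in[0,K\log m]$ be the Kullback--Leibler
divergence of $\pi$ from uniform randomization. We choose thresholds $a_\ell$
and sets $\Pi_\ell$ as in Lemma~\ref{lem:screen}. Along the way we keep the
minimizer $\mu$ of $I$ on the current set, a number $\tau\le\delta/4$, and a
regime $\nu$ such that
\[
\|\bV(\nu)-\bV(\mu)\|_\infty\le\delta/4,\qquad
V_k(\nu)\ge a_k+\tau\ \mbox{ for all processed }k .
\]
Initially $\nu=\mu$ and $\tau=\delta/4$. At outcome $\ell$, let $\pi^*$ attain
$v=\max_{\Pi_{\ell-1}}V_\ell$.

If $V_\ell(\mu)\ge v-\delta/2$, set $a_\ell=v-\delta$. Then $\mu,\nu,\tau$ need
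no change.

Otherwise set $a_\ell=v-\delta/4$, and let $\mu'$ be the new minimizer. Since
$V_\ell(\mu')-V_\ell(\mu)>\delta/4$, the Pythagorean inequality for information
projections onto convex sets \citep{csiszar} and Pinsker's inequality give
\[
I(\mu')-I(\mu)\ge\mathrm{KL}(\mu'\|\mu)\ge\delta^2/8 .
\]
The mixture $\nu^*=(1-\delta/8)\pi^*+(\delta/8)\nu$ exceeds all thresholds,
including the new one, by at least $\tau\delta/8$. So the invariant holds for
$\mu'$, $\nu'=(1-\delta/4)\mu'+(\delta/4)\nu^*$ and $\tau'=\tau\delta^2/32$.

The second case occurs at most $8K(\log m)/\delta^2$ times, so the final $\tau$
is at least $\eta$. A competitor that trails the final $\nu$ by at most $\eta$
on all outcomes $k<\ell$ lies in $\Pi_{\ell-1}$. Its $\ell$th value is then at
most $a_\ell+\delta\le V_\ell(\nu)+\delta$.
\end{proof}

Apply Lemma~\ref{lem:ent} to the fitted law with margin $\delta/2$. The transfer
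argument in the proof of Lemma~\ref{lem:learned}, together with
Lemma~\ref{lem:plug} for $\zeta=\eta/2$, gives the upper bound in
Theorem~\ref{thm:design}.

\subsection{Lower bounds}
The next lemma formalizes the chain of exchanges in Section~\ref{sec:ex}.

\begin{lem}\label{lem:amp}
Let $q\le p$, $s_\ell=\delta_\ell+\eta$ and $\omega_2,\ldots,\omega_q>0$.
Suppose each regime has associated numbers $r\ge0$ and
$u_1,\ldots,u_{q-1}\in[0,1]$ such that, with $u_q=0$ and up to additive
constants not depending on the regime,
\[
V_1=-r-s_1u_1,\qquad V_\ell=\omega_\ell u_{\ell-1}-s_\ell u_\ell
\quad(2\le\ell\le q).
\]
Suppose also that every $u\in[0,1]^{q-1}$ is attained with $r=0$. For a
$(\bdelta,\eta)$-admissible regime, define $r_1=r$ and
$r_{\ell+1}=\omega_{\ell+1}(r_\ell+\eta)/s_\ell$. Then $r_q\le\delta_q$. In
particular, if $\eta=0$, then
$r\le\delta_1\cdots\delta_q/(\omega_2\cdots\omega_q)$.
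\end{lem}
\begin{proof}
Let $u$ belong to the admissible regime, and put $u_k'=u_k+(r_k+\eta)/s_k$.
Assume inductively that $u_k'\le1$ for $k<\ell$. Consider the competitor with
$r=0$ and coordinates $(u_1',\ldots,u_{\ell-1}',0,\ldots,0)$. Its gain on
outcome $k<\ell$ is $r_k-s_k(u_k'-u_k)=-\eta$, and its gain on outcome $\ell$ is
$r_\ell+s_\ell u_\ell$. Admissibility forces
$r_\ell+s_\ell u_\ell\le\delta_\ell$. This gives both $r_\ell\le\delta_\ell$ and
$u_\ell'\le1$.
\end{proof}

We realize this structure with one binary decision $A$. Any further treatments
duplicate one of the two, and any further stages have no effect. Let
$X\in\{0,\ldots,q\}$, with $P(X=0)=1/2$ and $P(X=j)=\omega=1/(2q)$ for $j\ge1$.
Suppose $s_j\le\omega$ for $j<q$, and let $\gamma\in[0,1/4]$. For
$\sigma\in\{0,1\}$, define the law $P_\sigma$ as follows.
\begin{itemize}
\item If $X=0$, then $Y_1$ is Bernoulli with mean $1/2+\gamma1_{A=\sigma}$. If
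also $p\ge q+2$, then $Y_{q+1}=A$ and $Y_{q+2}=1-A$.
\item If $X=j\in\{1,\ldots,q-1\}$, then $Y_j=(s_j/\omega)(1-A)$ and
$Y_{j+1}=A$. We call this exchange $j$.
\item All other outcome values are zero.
\end{itemize}
Let $\kappa(\pi)=P^\pi(A\ne\sigma\mid X=0)$. Lemma~\ref{lem:amp} applies with
$\omega_\ell=\omega$, $u_j=P^\pi(A=1\mid X=j)$ and $r=\gamma\kappa/2$.

\begin{lem}\label{lem:test}
Let $\eta=0$ and suppose
$\gamma=16\,\delta_1\cdots\delta_q\,\omega^{1-q}\le1/4$. An estimator that is
$\bdelta$-admissible with probability at least $0.9$ under both $P_0$ and $P_1$
requires $n\ge1/(3\gamma^2)$, even with adaptive treatment assignment. If
$p\ge q+2$, the same holds for $\varepsilon$-noninferiority with
$\varepsilon\le1/6$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:amp}, every admissible regime has $\kappa\le1/8$. If
$p\ge q+2$, one of the outcomes $q+1,q+2$ has mean $(1-\kappa)/2$. A noninferior
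regime therefore has $\kappa\le1/8+2\varepsilon<1/2$. In both cases, the
treatment that a successful estimate favors at $X=0$ equals $\sigma$.

The two laws of the data must thus be at total variation distance at least
$0.8$. By Pinsker's inequality, their Kullback--Leibler divergence is at least
$1.28$. They differ only through $Y_1$ in stratum $0$, where the divergence
under either treatment is at most $\gamma^2/(3/16)$. By the chain rule, the
total divergence is at most $8n\gamma^2/3$ under any assignment rule. Hence
$n\ge0.48/\gamma^2$.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:test} with $q=p$ for $\nadm$ and with $q=p-2$ for $\nni$.
If $\gamma>1/4$, then $(\delta_1\cdots\delta_q)^{-2}$ is bounded by a constant
depending on $p$, and the claim follows from $n\ge1$.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:all}]
Let $x=1/(32\delta)\ge2$. Choose $q$ attaining $\Gamma_p(x)$ for $\nadm$, or
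$\Gamma_{p-2}(x)$ for $\nni$. Then $q\le x$, so $\delta\le\omega$ and
$q+1\le S$. Also $\gamma=16\delta(2q\delta)^{q-1}\le1/4$ and
$3\gamma^2\le192(2q\delta)^{2q}\le(32q\delta)^{2q}$. Lemma~\ref{lem:test} gives
$n\ge(x/q)^{2q}$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:design}]
A treatment sequence encodes $D=K\lfloor\log_2m\rfloor$ freely chosen bits. Let
$N=\lfloor1/(4\delta)\rfloor\ge1/(5\delta)$ and $q=ND+1\le p-2$. Keep stratum
$0$, with the first bit in the role of $A$. Use $N$ further strata, each of
probability $\omega=1/(2N)\ge2\delta$. Place exchange $j$ in the stratum among
$1,\ldots,N$ that is congruent to $j$ modulo $N$, and let bit
$\lceil j/N\rceil$ control it.

Consecutive exchanges lie in different strata, so all outcomes remain in
$[0,1]$. Distinct exchanges use distinct pairs of stratum and bit, so the $u_j$
can be chosen freely. Lemmas~\ref{lem:amp} and~\ref{lem:test} therefore apply
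with the same proofs. Here $\gamma=16\delta(\delta/\omega)^{ND}\le2^{-ND}/4$,
which gives $n\ge4^{ND}\ge m^{K/(5\delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
Let $x=1/(8\delta)\ge4$. Since $(x/2)^2\ge x$, the maximum defining
$\Gamma_p(x)$ is attained at some $q$ with $2\le q\le x$. Put
$\eta'=\min(\eta,\delta)$. Because $\eta\ge(8q\delta)^q$ and $4q\delta\le1/2$,
we have $\eta'>\delta(4q\delta)^{q-1}$. Use the single-stage law above with
$\gamma=0$ and $s_j=\delta+\eta'\le2\delta\le\omega$. A
$(\delta,\eta')$-admissible regime would have
$r_q\ge\eta'(4q\delta)^{1-q}>\delta$, contradicting Lemma~\ref{lem:amp}. Since
$\eta\ge\eta'$, no regime is $(\delta,\eta)$-admissible either.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}
Write $X=X^1$ and $A=A^1$. For the upper bound, expand each regression function
in an orthonormal basis of piecewise polynomials of degree
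$\lfloor\beta\rfloor$ on a grid of mesh $h$. Estimate the coefficient of a basis
function $\varphi$ by the sample mean of $2\cdot1_{A=a}Y_\ell\varphi(X)$, and
truncate the fit to $[0,1]$. The integrated squared bias is $O(h^{2\beta})$ and
the integrated variance is $O\{1/(nh^d)\}$. As $\mathcal E$ is at most the sum
of the $2p$ errors in $L^1$, the choice $h\asymp n^{-1/(2\beta+d)}$ gives
$\E\mathcal E=O(n^{-\beta/(2\beta+d)})$. Now use Markov's inequality and
Lemma~\ref{lem:fixed}.

For the lower bound, choose smooth nonnegative bumps
$\phi_1,\ldots,\phi_{p-1}$ with disjoint supports in $\{x_1>1/2\}$, H\"older
norms at most $1/8$, and a common integral $\omega>0$. Put $\phi_p=0$. In
$\{x_1<1/2\}$, place of order $h^{-d}$ bumps $\psi_i$ on disjoint cubes of side
$h$. Each is a rescaled copy of a fixed smooth nonnegative bump, with height of
order $h^\beta$, small enough that every partial sum has H\"older norm at most
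$1/8$. For binary $\sigma_i$, let the outcomes be conditionally independent
Bernoulli variables with
\begin{align*}
\E(Y_1\mid x,a)&=\tfrac12+\textstyle\sum_i\psi_i(x)1_{a=\sigma_i}
-(\delta_1/\omega)\phi_1(x)a,\\
\E(Y_\ell\mid x,a)&=\tfrac12+\phi_{\ell-1}(x)a-(\delta_\ell/\omega)\phi_\ell(x)a
\qquad(\ell\ge2).
\end{align*}
These laws belong to the model when $\max_\ell\delta_\ell\le\omega$.
Lemma~\ref{lem:amp} applies with
\[
u_j=\omega^{-1}\!\int\phi_j(x)P^\pi(A=1\mid x)\,dx,\qquad
r=\sum_i\int\psi_i(x)P^\pi(A\ne\sigma_i\mid x)\,dx .
\]
So every admissible regime has
$r\le\Delta\triangleq\omega^{1-p}\delta_1\cdots\delta_p$. Every regime has
$r\le\bar r\triangleq\sum_i\int\psi_i\asymp h^\beta$.

Two laws of the data that differ in one $\sigma_i$ have divergence
$O(nh^{2\beta+d})$. Take $h=(c/n)^{1/(2\beta+d)}$, with $c$ small enough that
their total variation distance is at most $0.2$. For a given regime, the $i$th
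terms of $r$ under these two laws sum to $\int\psi_i$. Their expectations for
any estimator therefore sum to at least $0.8\int\psi_i$. Averaging over
$\sigma$, as in Assouad's lemma, gives a law with
$\E r(\widehat\pi)\ge0.4\bar r$. Success with probability $0.9$ gives
$\E r(\widehat\pi)\le\Delta+0.1\bar r$. Hence $\Delta\ge0.3\bar r$, so $n$ is at
least of order $(\delta_1\cdots\delta_p)^{-(2+d/\beta)}$. \qed

\end{document}
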